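\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\proj}[1]{| #1 \rangle\!\langle #1 |}
\def\cE{{\cal E}} \def\cR{{\cal R}} \def\cS{{\cal S}}

\begin{document}

\title{A Square-Root Law for Preprocessing in\\ Source Compression with a Quantum Helper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the rate region of fully quantum source compression with an entanglement-assisted helper can be moved by first converting the source into another one, using local operations and free classical communication. Sources are finite-dimensional memoryless pure states of the sender $A$, the helper $B$ and the reference $R$. We prove that a conversion which loses entanglement entropy $\Delta$ per copy lowers the sender's rate by at most $40(1+\ln|A||R|)\sqrt\Delta$, at every helper rate and whatever the size of the new source. For $\Delta\le1$ this is optimal, up to the numerical constant, in both the loss and the dimension. A square-root bound also holds in the opposite direction, with a coefficient that must depend on the new source. In particular, lossless conversions conserve the whole region. As an application, the best list of $N$ pure states into which all erasure sources of a given dimension can be converted has worst-case loss $\Theta(N^{-2})$.
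\end{abstract}

\section{Introduction}

A bipartite quantum source $\rho_{AB}$ can be regarded as a pure state $\ket{\psi_{ABR}}$ of three parties. In the basic protocols of quantum Shannon theory, only three numbers attached to this state matter. The rates of state merging \cite{HOW} and of the fully quantum Slepian-Wolf protocol \cite{ADHW} are linear combinations of $H(A)$, $H(B)$ and $H(R)$.

The situation changes when the side information reaches the decoder through a rate-limited helper. The classical problem was solved by Wyner \cite{Wyner} and by Ahlswede and K\"orner \cite{AK}. Hsieh and Watanabe \cite{HW15,HW16} solved the fully quantum problem with entanglement assistance. Datta, Hirche and Winter \cite{DHW} related the answer to the quantum information bottleneck, and showed that it is convex and additive. The formula is an optimisation over all channels of the helper, with no limit on their output dimension, and it is hard to evaluate. Obstructions to dimension bounds are given in \cite{WCDHW}.

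A separate line of work studies the conversion of one tripartite pure state into another by local operations and classical communication (LOCC). The three entropies cannot increase in such a conversion \cite{BPRST}. Linden, Popescu, Schumacher and Westmoreland \cite{LPSW} found a further constraint: the relative entropy of entanglement of two parties can grow by no more than the entropy lost by the third. It was used in \cite{AVC} to show that EPR and GHZ states do not generate all tripartite states reversibly. Recently, every finite generating set has been ruled out, already for three qubits \cite{NoFinite,Currencies}.

Classical communication from the sender is free in \cite{HW15}. Suppose that it is free between all parties, and that they use it to turn their source into a different one before compression starts. Can they make the helper more useful, and how much entanglement must they give up to do so? At the two ends of the rate region the sender's rates are $H(A)$ and $H(A|B)=H(R)-H(B)$, so they move by no more than the total entropy $\Delta$ that is lost. To our knowledge, the question has not been considered for the rest of the region.

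In this paper, we show that the answer is a square-root law. The sender's rate can drop by order $\sqrt\Delta$ times the logarithm of the source dimension, and by no more. Hence no linear bound of the kind in \cite{LPSW} holds, and yet the whole region is conserved when $\Delta=0$. The bound on the drop does not depend on the size of the new source. This allows us to determine, for the family of erasure sources, how fast the loss can vanish when $N$ arbitrary target states are allowed. The non-existence of a finite generating set is known \cite{NoFinite,Currencies}; what is new here is the optimal order $N^{-2}$ of the loss.

Our converse is a change-of-measure argument in the spirit of Tyagi and Watanabe \cite{TW}. Conditioning on an event is replaced by a Chebyshev filter, a device borrowed from the area law of Arad, Kitaev, Landau and Vazirani \cite{AKLV}.

\textit{Notations.} All systems are finite-dimensional, and $|X|$ is the dimension of $X$. Logarithms are natural, so rates are in nats. We write $H$ and $I$ for von Neumann entropy and mutual information, $h$ for the binary entropy, and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ for the fidelity. For a vector $\zeta$, normalised or not, $\zeta_X$ is the marginal of $\proj\zeta$ on $X$. The state $\Phi^d$ is maximally entangled of rank $d$. A contraction is a linear map of operator norm at most one. Finally, $x^+=\max\{x,0\}$. Standard facts on entropies and typical subspaces can be found in \cite{Wilde}.

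We use the language of resource inequalities \cite{DHW08}. A \emph{source} is a pure state $\psi_{ABR}$. A \emph{composite source} is a finite sum $\beta=\sum_jr_j\langle\psi_j\rangle$ with $r_j>0$. It stands for about $r_jn$ copies of each source $\psi_j$, and $H(X)_\beta=\sum_jr_jH(X)_{\psi_j}$. The size of a source is measured by
\[
\ell(\psi)=1+\ln(|A||R|),\quad
\ell(\beta)=\Big(\sum_jr_j\Big)^{1/2}\max_j\ell(\psi_j).
\]

\section{Relevant properties of the rate region}

In the helper problem, Alice merges $A$ to a decoder at net entanglement cost $R_1$. Bob holds $B$, shares unlimited entanglement with the decoder, and sends it quantum information at rate $R_2$.

\begin{theorem}[Hsieh and Watanabe \cite{HW15,HW16}]\label{thm_HW}
The rate region $\cR(\psi)$ is the closure of the set of pairs with
\[
R_1\ge H(A|C)_\phi,\qquad R_2\ge\tfrac12I(AR;C)_\phi,
\]
where $\ket{\phi_{ARCE}}=U\ket{\psi_{ABR}}$ for some isometry $U:B\to CE$.
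\end{theorem}

We use only this single-letter description. For a composite source, $\cR(\beta)$ is the closure of $\sum_jr_j\cR(\psi_j)$, in agreement with the additivity shown in \cite{DHW}. For $R_2\ge0$, let $R_1^*(\psi,R_2)$ be the least $R_1$ in the region, and similarly for $\beta$.

For $\lambda\ge0$ define
\begin{align*}
J_\lambda(\phi)&=\lambda H(AR|C)_\phi-H(A|C)_\phi,\\
\Gamma_\lambda(\rho_{AR})&=\sup\{J_\lambda(\phi):\ \phi_{ARC}\text{ extends }\rho_{AR}\}.
\end{align*}
We abbreviate $\Gamma_\lambda(\psi_{AR})$ to $\Gamma_\lambda(\psi)$. Every extension of $\psi_{AR}$ is produced by a channel on $B$. Therefore the infimum of $R_1+2\lambda R_2$ over $\cR(\psi)$ is
\begin{equation}\label{eq_f}
f_\lambda(\psi)=\lambda H(B)_\psi-\Gamma_\lambda(\psi).
\end{equation}
Adding a classical flag to $C$ shows that $\cR(\psi)$ is convex and that $\Gamma_\lambda$ is concave in $\rho_{AR}$. Since $I(A;C)\le I(AR;C)$, we have $f_\lambda=H(A)$ for all $\lambda\ge1$. Consequently,
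\begin{equation}\label{eq_dual}
R_1^*(\psi,R_2)=\sup_{0\le\lambda\le1}\,[f_\lambda(\psi)-2\lambda R_2].
\end{equation}
A trivial $C$ and the inequality $H(A|C)\ge-H(A)$ give
\begin{equation}\label{eq_triv}
|f_\lambda(\psi)|\le H(A)_\psi .
\end{equation}
We extend $f_\lambda$ and $\Gamma_\lambda$ linearly to composite sources, and (\ref{eq_f})--(\ref{eq_triv}) remain valid.

Our main example is the \emph{erasure source}, defined for $d\ge2$ and $s\in[0,1]$ by
\[
\ket{\varepsilon_s}=\sqrt s\,\ket{\Phi^d}_{AB}\ket\bot_R+\sqrt{1-s}\,\ket\bot_A\ket{\Phi^d}_{BR},
\]
where $\ket\bot$ is orthogonal to the other $d$ levels. Its entropies are $H(A)=h(s)+s\ln d$, $H(B)=\ln d$ and $H(R)=h(s)+(1-s)\ln d$. Its size is $\ell(\varepsilon_s)=1+2\ln(d+1)\le5\ln d$. System $A$ is the output of an erasure channel acting on the purification of $B$. Hence $I(A;C)=sI(AR;C)$ for every channel of the helper, and time sharing gives
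\begin{equation}\label{eq_erasure}
R_1^*(\varepsilon_s,R_2)=H(A)-2s\min\{R_2,\ln d\}.
\end{equation}

\section{Main Result}

We define a \emph{conversion} of a source $\psi$ into a composite source $\beta=\sum_jr_j\langle\psi_j\rangle$, written
\[
\langle\psi\rangle+\infty[c\leftrightarrow c]\ge\beta,
\]
to consist of the following for each $n$:
\begin{itemize}
\item a target $\beta_n=\bigotimes_j\psi_j^{\otimes n_j}$, where $n_j/n\to r_j$;
\item an auxiliary tripartite pure state $\chi_n$ of dimension $e^{o(n)}$;
\item an operation $\Lambda_n$ whose Kraus operators have the product form $K_m=K_{m,A}\otimes K_{m,B}\otimes K_{m,R}$ and satisfy $\sum_mK_m^\dagger K_m\le I$;
\end{itemize}
such that
\begin{equation}\label{eq_fid}
\limsup_{n\to\infty}\ \bra{\beta_n}\Lambda_n(\psi^{\otimes n}\otimes\chi_n)\ket{\beta_n}>0.
\end{equation}
This covers LOCC with any number of rounds and with sublinear quantum communication. Even the reference may take part. The conversions that we construct are LOCC with fidelity tending to one, and their reference only reorders or discards systems.

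The \emph{loss} of the conversion is
\[
\Delta=\Delta_A+\Delta_B+\Delta_R,\qquad \Delta_X=H(X)_\psi-H(X)_\beta .
\]
Each $\Delta_X$ is non-negative (Lemma~\ref{lem_conv}).

\begin{theorem}\label{thm_main}
If $\psi$ can be converted into $\beta$ with loss $\Delta$, then for every $R_2\ge0$,
\begin{align}
R_1^*(\beta,R_2)&\ge R_1^*(\psi,R_2)-40\,\ell(\psi)\sqrt\Delta,\label{eq_gain}\\
R_1^*(\beta,R_2)&\le R_1^*(\psi,R_2)+40\,[\ell(\psi)+\ell(\beta)]\sqrt\Delta.\label{eq_harm}
\end{align}
In particular, $\cR(\beta)=\cR(\psi)$ if $\Delta=0$.
\end{theorem}

Each inequality is attained up to a constant factor by suitable sources, and the term $\ell(\beta)$ cannot be removed from the second.

\begin{theorem}\label{thm_sharp}
(i) For every $d\ge2$ and $\Delta\in(0,1]$, the source $\psi=\varepsilon_{1/2}$ has a conversion with loss $\Delta$ that lowers $R_1^*$ at $R_2=\frac12\ln d$ by at least $\ell(\psi)\sqrt\Delta/15$.

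(ii) There is a fixed source with a sequence of conversions along which $\Delta\to0$ and $\ell(\beta)\sqrt\Delta$ stays bounded, while $R_1^*$ at $R_2=\ln2$ rises by at least $\ln2-o(1)$.
\end{theorem}

For the last result, fix $d$ and let $\cS$ be a set of sources of arbitrary finite dimensions. Let $\Delta(\cS,s)$ be the infimum of the loss over all conversions of $\varepsilon_s$ into composites of members of $\cS$, with $\inf\emptyset=\infty$.

\begin{theorem}\label{thm_N}
For all $d\ge2$ and $N\ge2$,
\[
\frac1{(403N)^2}\le\inf_{|\cS|\le N}\ \sup_{0\le s\le1}\Delta(\cS,s)\le\frac{20}{N^2}.
\]
\end{theorem}

\subsection{Direct part}

The basic protocol is a weak measurement of the erasure flag. Let $s=p_1s_1+p_2s_2$, where $0\le s_1<s<s_2\le1$ and $p_1+p_2=1$. Alice measures each copy of $\varepsilon_s$ with the Kraus operators
\[
\sqrt{\frac{p_ks_k}{s}}\,(I-\proj\bot)+\sqrt{\frac{p_k(1-s_k)}{1-s}}\,\proj\bot,\quad k=1,2,
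\]
and announces the result. Outcome $k$ has probability $p_k$ and leaves the state $\varepsilon_{s_k}$. Sorting the copies and discarding $o(n)$ of them gives a conversion into $p_1\langle\varepsilon_{s_1}\rangle+p_2\langle\varepsilon_{s_2}\rangle$. Bounding the binary relative entropy by the $\chi^2$-divergence, its loss is
\begin{equation}\label{eq_split}
\Delta=2\Big[h(s)-\sum_kp_kh(s_k)\Big]\le\frac{2(s-s_1)(s_2-s)}{s(1-s)}.
\end{equation}

\textit{Proof of Theorem~\ref{thm_sharp}(i).} Take $s=\frac12$ and $s_{1,2}=\frac12\mp u$. As $u$ ranges over $(0,\frac12]$, the loss takes every value in $(0,2\ln2]$, and $\Delta\le8u^2$. At rate $\frac12\ln d$, Bob can send his systems from all copies with outcome $2$. Thus
\[
R_1^*(\beta,\tfrac12\ln d)\le H(A)_\beta-(\tfrac12+u)\ln d .
\]
Since $H(A)_\beta\le H(A)_\psi$, comparison with (\ref{eq_erasure}) shows a drop of at least $u\ln d\ge\sqrt{\Delta/8}\;\ell(\psi)/5\ge\ell(\psi)\sqrt\Delta/15$. \hfill$\blacksquare$

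\textit{Proof of Theorem~\ref{thm_sharp}(ii).} Let $\psi=\Phi^2_{AB_1}\otimes\Phi^2_{B_2R}$. Sending $B_1$ shows that $R_1^*(\psi,\ln2)\le-\ln2$. Given $m+1$ copies, Bob prepares a qubit $A_0$ in the state $\ket+$ and swaps $B_1^m$ with $B_2^m$ controlled on it. He then teleports $A_0$ to Alice, using the last copy. This converts $\psi$ into $\beta=\frac1{m+1}\langle\psi'\rangle$, where
\[
\ket{\psi'}=\tfrac1{\sqrt2}\big(\ket0_{A_0}\ket\psi^{\otimes m}+\ket1_{A_0}\,\mathrm{SWAP}\ket\psi^{\otimes m}\big).
\]
Write $A'=A_0A^m$. In $\psi'$ we have $H(A')\ge(m-1)\ln2$, and the marginals of Bob and the reference are maximally mixed. Hence $\Delta\le5\ln2/(m+1)$, while $\ell(\beta)=O(\sqrt m)$.

Fix a channel $\cE:B_1^mB_2^m\to C$, and let $\sigma=\cE(\psi^{\otimes m})$ and $\phi=\cE(\psi')$. The marginal $\phi_{A^mC}$ is the equal mixture of $\sigma_{A^mC}$ and a relabelled $\sigma_{R^mC}$. These two states have the same marginals, so joint convexity of the relative entropy gives
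\begin{align*}
I(A^m;C)_\phi&\le\tfrac12\,[I(A^m;C)_\sigma+I(R^m;C)_\sigma]\\
&\le\tfrac12I(A^mR^m;C)_\sigma=\tfrac12I(A'R^m;C)_\phi .
\end{align*}
The second inequality holds because $\sigma_{A^mR^m}$ is a product state. The equality holds because $\psi'$ and $\psi^{\otimes m}$ purify the same state of Bob. As $I(A';C)\le I(A^m;C)+2\ln2$, we obtain $f_{1/2}(\psi')\ge(m-3)\ln2$. By (\ref{eq_dual}), $R_1^*(\beta,\ln2)\ge-4\ln2/(m+1)$. Now let $m\to\infty$. \hfill$\blacksquare$

\textit{Upper bound in Theorem~\ref{thm_N}.} Let $\cS$ consist of the erasure sources with parameters $\sin^2\frac{k\pi}{2(N-1)}$, $0\le k\le N-1$. These need no conversion. Any other $s$ lies between two consecutive parameters $s_1<s_2$. Write $s-s_1=s(1-s_1)-(1-s)s_1$ and $s_2-s=(1-s)s_2-s(1-s_2)$. Expanding the product and applying the AM-GM inequality gives
\[
\frac{(s-s_1)(s_2-s)}{s(1-s)}\le\Big(\sqrt{s_2(1-s_1)}-\sqrt{s_1(1-s_2)}\Big)^2 .
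\]
The right side equals $\sin^2\frac\pi{2(N-1)}\le\pi^2/N^2$. By (\ref{eq_split}), the loss is at most $20/N^2$. \hfill$\blacksquare$

\subsection{Converse part}

We fix $\lambda\in[0,1]$, drop it from $J_\lambda$ and $\Gamma_\lambda$, and write $S=AR$. A conversion forces the two sources to have overlap about $e^{-n\Delta/2}$ after local contractions (Lemma~\ref{lem_conv}). Such an overlap is far too small for a continuity argument. We therefore apply a filter to $S^n$, which changes the relevant entropies by $O(n\sqrt\Delta)$ and produces a state that can be single-letterised (Lemma~\ref{lem_filter}).

The first lemma is a variant of the variance bound of Dupuis and Fawzi \cite{DF}.

\begin{lemma}\label{lem_var}
Let $u,v$ be unit vectors on $XCY$. Let $K=\ln u_C-\ln u_Y$, with logarithms taken on the supports. In the state $u$, the observable $K$ has mean $H(X|C)_u$, and $\langle e^{\pm K}\rangle\le|X|$. Moreover,
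\[
|H(X|C)_u-H(X|C)_v|\le2\ln(2|X|)\arccos|\langle u|v\rangle| .
\]
\end{lemma}

\begin{IEEEproof}
The mean is $H(Y)-H(C)=H(X|C)$. Using $u_Y\ket u=u_{XC}\ket u$ and $u_{XC}\le|X|\,I\otimes u_C$, we get
\[
\langle e^{-K}\rangle=\tr(u_{XC}\,u_C^{-1}u_{XC})\le|X| .
\]
Exchanging $C$ and $Y$ gives the other sign. Since $\cosh\sqrt x$ is convex, $\cosh\|Ku\|\le\langle\cosh K\rangle\le|X|$. Therefore $\|Ku\|\le\ln(2|X|)$.

The entropy $H(C)_u$ is the sum of the even $C^1$ function $-x^2\ln x^2$ over the Schmidt coefficients of $u$. It is thus a $C^1$ function of $u$, with derivative $-2\,\mathrm{Re}\bra{\dot u}\ln u_C\ket u$ along curves of unit vectors. The same holds for $Y$. So the derivative of $H(X|C)$ is $2\,\mathrm{Re}\bra{\dot u}K\ket u$, whose modulus is at most $2\ln(2|X|)\|\dot u\|$. Adjust the phase of $v$ and integrate along the great circle from $u$ to $v$.
\end{IEEEproof}

Next we replace the optimisation over $C$ by one bounded observable on $S$.

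\begin{lemma}\label{lem_wit}
Let $\ell\ge\ell(\psi)$ and $0<t\le\frac14$. There is a Hermitian operator $w$ on $S$ with $\|w\|\le1$ and $\tr\psi_Se^w\le1$ such that, for all states $\rho$ on $S$,
\begin{equation}\label{eq_wit}
\Gamma(\rho)\le\Gamma(\psi)+\pi\ell\,\big(t+t^{-1}\tr\rho w\big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\cos^2\theta=F(\rho,\psi_S)$ with $\theta\in[0,\frac\pi2]$. Purify any extension of $\rho$ to a vector on $SCE$, with $E$ large enough. By Uhlmann's theorem, some purification of $\psi_S$ on $SCE$ lies at angle $\theta$ from it. Apply Lemma~\ref{lem_var} with $X=S$ and with $X=A$. This gives
\begin{align*}
\Gamma(\rho)-\Gamma(\psi)&\le4\ell\theta\le2\pi\ell\sin\theta\\
&\le\pi\ell\,\big(t+t^{-1}[1-F(\rho,\psi_S)]\big).
\end{align*}
The left side is concave in $\rho$. The last expression is convex, because $F$ is concave in each argument \cite{Jozsa}. Both are finite on the set of states, so an affine function lies between them \cite[Theorem 31.1]{Rock}. This yields $w$ satisfying (\ref{eq_wit}) and $\tr\rho w\le1-F(\rho,\psi_S)$.

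For a unit vector $v$ on $SB$, it follows that $\bra vw\otimes I\ket v\le1-|\langle v|\psi\rangle|^2$. Hence
\[
\proj\psi\le(I-w)\otimes I_B\le e^{-w}\otimes I_B ,
\]
which implies $w\le I$ and $\bra\psi e^w\ket\psi\le1$.

Finally, $J=\lambda H(R|AC)-(1-\lambda)H(A|C)$, so $|\Gamma|\le\ell$. Then (\ref{eq_wit}) gives $\tr\rho w\ge-t(t+2/\pi)\ge-1$ for all $\rho$.
\end{IEEEproof}

For a pure state on $ARCE$ we have
\begin{equation}\label{eq_J}
J=\lambda H(E)+(1-\lambda)H(C)-H(AC).
\end{equation}
Accordingly, we say that a vector $\zeta$ on $ARCE$ \emph{certifies} the number $\gamma$ if $\|\zeta\|\le1$ and there are real $a,b,c$ such that
\begin{itemize}
\item its Schmidt rank across $AC|RE$ is at most $e^a$;
\item $\zeta_E\le e^{-b}I$ and $\zeta_C\le e^{-c}I$;
\item $\lambda b+(1-\lambda)c-a\ge\gamma$.
\end{itemize}
A contraction can only decrease, in the operator order, the marginal of a system on which it does not act. Therefore contractions on $A$ and on $R$ preserve this property.

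\begin{lemma}\label{lem_filter}
Let $0<t\le\frac14$, and let $n$ be sufficiently large in terms of $t$. Let $\Psi=\psi_1\otimes\cdots\otimes\psi_n$ be a product of sources with $\ell(\psi_i)\le\ell$. Suppose that a vector $\zeta$ on $A^nR^nCE$ certifies $\gamma$, and that
$|\bra\zeta V\ket\Psi|\ge e^{-t^2n}$
for a contraction $V:B^n\to CE$. Then
\[
\gamma\le\sum_{i=1}^n\Gamma(\psi_i)+52\,\ell tn .
\]
\end{lemma}

\begin{IEEEproof}
Take $w_i$ from Lemma~\ref{lem_wit} and put $W=\frac1n\sum_iw_i$, so that $\|W\|\le1$. Let $P$ be the spectral projector of $W$ for values at most $4t^2$. Since $\bra\Psi e^{nW}\ket\Psi\le1$, Markov's inequality gives $\|(I-P)\Psi\|\le e^{-2t^2n}$. As $P$ and $V$ act on different systems,
\[
\|P\zeta\|\ge e^{-t^2n}-e^{-2t^2n}\ge e^{-2t^2n}.
\]

\emph{The filter.} Let $T_k$ be the Chebyshev polynomial of degree $k=\lceil2tn\rceil$, and put
\[
Z=(1+8t^2)I-W,\qquad \Omega=\frac{T_k(Z)\zeta}{\|T_k(Z)\zeta\|}.
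\]
On the range of $P$,
\[
T_k(Z)\ge T_k(1+4t^2)\ge\tfrac12(1+\sqrt8\,t)^k\ge\tfrac12e^{2tk}\ge\tfrac12e^{4t^2n}.
\]
Thus $\|T_k(Z)\zeta\|\ge\frac12e^{2t^2n}\ge1$. On the spectral subspace $W>8t^2$ we have $|T_k(Z)|\le1$, so $\Omega$ has weight at most $4e^{-4t^2n}$ there. For large $n$ this gives $\bra\Omega W\ket\Omega\le9t^2$.

\emph{Single-letterisation.} As in the converse of \cite{HW15}, the chain rule and strong subadditivity give
\begin{align}
J(\Omega)&\le\sum_{i=1}^n\big[\lambda H(S_i|CS_{<i})-H(A_i|CS_{<i})\big]\nonumber\\
&\le\sum_{i=1}^n\Gamma(\Omega_{S_i})\le\sum_{i=1}^n\Gamma(\psi_i)+10\pi\ell tn,\label{eq_single}
\end{align}
where the last step uses (\ref{eq_wit}).

\emph{The cost of the filter.} For an operator $O$ on $A^nR^n$, let $\|O\|_\otimes$ be the infimum of $\sum_j\|X_j\|\|Y_j\|$ over all expansions $O=\sum_jX_j\otimes Y_j$ across $A^n|R^n$. This norm is submultiplicative and dominates the operator norm. Expanding $w_i$ in the matrix units of $A_i$ shows that $\|w_i\|_\otimes\le|A_i|^2\le e^{2\ell-2}$. Hence
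\[
2\|Z\|_\otimes+1\le4+2e^{2\ell-2}\le e^{2\ell}.
\]
By induction, the recursion $T_{j+1}(Z)=2ZT_j(Z)-T_{j-1}(Z)$ gives
\[
\|T_k(Z)\|_\otimes\le e^{2\ell k}\le M:=e^{5\ell tn}.
\]

The sum of the Schmidt coefficients across $A^nC|R^nE$ is a norm on vectors, and product contractions do not increase it. It is at most $e^{a/2}$ for $\zeta$, and therefore at most $Me^{a/2}$ for $\Omega$. Bounding the entropy by the R\'enyi entropy of order $\frac12$, we get $H(A^nC)_\Omega\le a+2\ln M$.

The filter acts on neither $C$ nor $E$, so $\Omega_C\le M^2\zeta_C$ and $\Omega_E\le M^2\zeta_E$. Hence $H(C)_\Omega\ge c-2\ln M$ and $H(E)_\Omega\ge b-2\ln M$. By (\ref{eq_J}),
\[
J(\Omega)\ge\gamma-4\ln M=\gamma-20\,\ell tn .
\]
Combine this with (\ref{eq_single}) and $10\pi+20<52$.
\end{IEEEproof}

The following lemma produces certifying vectors from a memoryless strategy of the helper.

\begin{lemma}\label{lem_dec}
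Let $\Xi_n=\bigotimes_j\phi_j^{\otimes n_j}$, where the $\phi_j$ are finitely many fixed pure states on $ARCE$ and $n_j=O(n)$. For every $z>0$ there are vectors $\tilde\Xi_n$ with $\|\tilde\Xi_n-\Xi_n\|\to0$, each a sum of polynomially many vectors that certify $J(\Xi_n)-2zn$.

If $\Xi_n=\phi^{\otimes n}$ and $z=3\ell\tau$, where $\ell=1+\ln(|A||R|)$ refers to one copy and $0<\tau\le1$, then $\|\tilde\Xi_n-\Xi_n\|\le2e^{-\tau^2n/2}$.
\end{lemma}

\begin{IEEEproof}
Write $\Xi=\Xi_n$. Let $\Pi_X^x$ project onto the eigenspace of $\Xi_X$ with eigenvalue $e^{-x}$. Each marginal has polynomially many distinct eigenvalues. Define the projectors
\begin{align*}
P_1&=\sum_{b-c\,\ge\,H(AR|C)_\Xi-zn}\Pi_C^c\otimes\Pi_E^b,\\
P_2&=\sum_{a-c\,\le\,H(A|C)_\Xi+zn}\Pi_C^c\otimes\Pi_{RE}^a,
\end{align*}
and put $\tilde\Xi=P_1P_2\Xi$. This is a sum of vectors
\[
\zeta=\Pi_C^c\Pi_E^b\Pi_{RE}^a\Xi=\Pi_E^b\Pi_C^c\Pi_{AC}^a\Xi
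\]
with $\lambda(b-c)-(a-c)\ge J(\Xi)-2zn$. The first form shows that $\zeta_C\le\Pi_C^c\Xi_C\Pi_C^c\le e^{-c}I$. The second form shows in the same way that $\zeta_E\le e^{-b}I$. The Schmidt rank across $AC|RE$ is at most the rank of $\Pi_{AC}^a$, which is at most $e^a$. So each $\zeta$ certifies the stated number.

We have $\|\tilde\Xi-\Xi\|\le\|(I-P_1)\Xi\|+\|(I-P_2)\Xi\|$. The square of each term is the probability that a sum of independent variables deviates from its mean by more than $zn$ in a given direction. The summands are the observables $K$ of Lemma~\ref{lem_var}, with $X=AR$ and $X=A$ respectively. The law of large numbers proves the first claim.

For the second, let $G=K/\ell$. Lemma~\ref{lem_var} gives $\mathbb Ee^{|K|}\le e^\ell$, so $\mathbb Ee^{|G|}\le e$ by Jensen's inequality. Therefore
\[
\mathbb Ee^{\pm\tau G}\le1\pm\tau\mathbb EG+\tau^2(e-1)\le e^{\pm\tau\mathbb EG+2\tau^2}.
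\]
By Markov's inequality, each of the two probabilities is at most $e^{-3\tau^2n+2\tau^2n}$.
\end{IEEEproof}

It remains to extract an overlap from the conversion.

\begin{lemma}\label{lem_conv}
Suppose that $\psi$ can be converted into $\beta$ with loss $\Delta$. Then $\Delta_X\ge0$ for $X=A,B,R$. Moreover, let $\eta>0$, and let $\tilde\beta_n$ be vectors with $\|\tilde\beta_n-\beta_n\|\to0$. For infinitely many $n$ there are contractions $L_A,L_B,L_R$ with
\[
|\bra{\tilde\beta_n}L_A\otimes L_B\otimes L_R\ket{\psi^{\otimes n}}|\ge e^{-n(\Delta+\eta)/2}.
\]
\end{lemma}

\begin{IEEEproof}
Put $\epsilon=\eta/10$ and $\Psi=\psi^{\otimes n}\otimes\chi_n$. Choose typical projectors $P_X$ of rank $D_X\le e^{n(H(X)_\psi+\epsilon)}$ such that $P=P_A\otimes P_B\otimes P_R$ satisfies $\|P\Psi-\Psi\|\to0$. Define
\[
p_m=\|K_mP\Psi\|^2,\qquad \kappa_{m,X}=\frac{\tr K_{m,X}P_XK_{m,X}^\dagger}{D_X},
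\]
and $q_m=\prod_X\kappa_{m,X}$. Both $(p_m)$ and $(q_m)$ sum to at most one, since $q_m$ is the probability of outcome $m$ on the input $P/\tr P$.

By (\ref{eq_fid}), there is a constant $\delta>0$ such that $\sum_m|\bra{\beta_n}K_mP\ket\Psi|^2\ge2\delta$ for infinitely many $n$. For each such $n$, some $m$ satisfies
\[
|\bra{\beta_n}K_mP\ket\Psi|^2\ge\delta(p_m+q_m)>0 .
\]
Then $p_m\ge\delta q_m>0$, and the unit vector $v=K_mP\Psi/\sqrt{p_m}$ has $|\langle\beta_n|v\rangle|^2\ge\delta$.

By typicality, projectors on $X$ of rank at most $e^{n(H(X)_\beta-\epsilon)}$ have vanishing weight in $\beta_n$. The support of $v_X$ has dimension at most $D_X$ and weight at least $\delta$. Thus $\Delta_X\ge-2\epsilon$. As $\eta$ is arbitrary, this proves the first claim.

Let $\mu_X=e^{n(\Delta_X+2\epsilon)}$. Let $Q_X$ be the spectral projector of $K_{m,X}P_XK_{m,X}^\dagger$ for eigenvalues above $\mu_X\kappa_{m,X}$. Its rank is at most $D_X/\mu_X\le e^{n(H(X)_\beta-\epsilon)}$, so $\|Q_X\beta_n\|\to0$. Consequently, for large $n$,
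\[
\Big|\bra{\tilde\beta_n}\bigotimes_X(I-Q_X)\ket v\Big|^2\ge\delta/2 .
\]
The operators $L'_X=(I-Q_X)K_{m,X}P_X/\sqrt{\mu_X\kappa_{m,X}}$ are contractions, and
\[
\Big|\bra{\tilde\beta_n}\bigotimes_XL'_X\ket\Psi\Big|^2\ge\frac\delta2\cdot\frac{p_m}{q_m\prod_X\mu_X}\ge\frac{\delta^2}2e^{-n(\Delta+6\epsilon)} .
\]
Finally, expand $\chi_n$ in a product basis. By the Cauchy-Schwarz inequality, some basis vector can replace $\chi_n$ at the cost of a factor $e^{-o(n)}$. Absorb its three factors into the $L'_X$.
\end{IEEEproof}

\textit{Proof of Theorem~\ref{thm_main}.} By (\ref{eq_dual}), it suffices to prove both inequalities with $f_\lambda$ in place of $R_1^*$. By (\ref{eq_triv}),
\begin{equation}\label{eq_easy}
|f_\lambda(\beta)-f_\lambda(\psi)|\le H(A)_\beta+H(A)_\psi\le2\ell(\psi).
\end{equation}
This settles the case $\Delta\ge\frac18$, so assume $\Delta<\frac18$.

To prove (\ref{eq_gain}), fix an isometry of the helper for each $\psi_j$, with output state $\phi_j$. Let $U$ be the corresponding tensor product, and let $\Xi_n=U\beta_n$. Choose $z>0$, $t\in(\sqrt{\Delta/2},\frac14]$ and $0<\eta<2t^2-\Delta$. Take $\tilde\Xi_n$ from Lemma~\ref{lem_dec}, and apply Lemma~\ref{lem_conv} to $\tilde\beta_n=U^\dagger\tilde\Xi_n$. For infinitely many $n$, one of the polynomially many terms $\zeta'$ of $\tilde\Xi_n$ satisfies
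\[
|\bra{\zeta'}L_A\otimes UL_B\otimes L_R\ket{\psi^{\otimes n}}|\ge e^{-t^2n}.
\]
Lemma~\ref{lem_filter}, with $\zeta=(L_A^\dagger\otimes L_R^\dagger)\zeta'$ and $V=UL_B$, gives
\[
\sum_jn_jJ(\phi_j)-2zn\le n\Gamma(\psi)+52\,\ell(\psi)tn .
\]
Divide by $n$ and let $n\to\infty$. Then let $z\to0$ and $t\to\sqrt{\Delta/2}$, and optimise the isometries. We obtain
\[
\Gamma(\beta)\le\Gamma(\psi)+37\,\ell(\psi)\sqrt\Delta .
\]
Since $\lambda\Delta_B\le\Delta\le\ell(\psi)\sqrt\Delta$, inequality (\ref{eq_gain}) follows from (\ref{eq_f}).

To prove (\ref{eq_harm}), put $r=\sum_jr_j$ and $\ell'=\max_j\ell(\psi_j)$. If $\Delta\ge r/8$, then $H(A)_\beta\le r\ell'\le\ell(\beta)\sqrt{8\Delta}$ and $H(A)_\psi\le H(A)_\beta+\Delta$. The first inequality in (\ref{eq_easy}) then suffices.

Otherwise choose $t\in(\sqrt{\Delta/(2r)},\frac14]$, $\tau\in(\sqrt\Delta,1]$, and $\eta>0$ with $\Delta+\eta<\min\{\tau^2,2rt^2\}$. Fix an isometry $U$ of the helper for $\psi$, and let $\phi=U\psi$ and $\Xi_n=\phi^{\otimes n}$. Lemma~\ref{lem_conv} with $\tilde\beta_n=\beta_n$ gives
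\[
|\bra{\Xi_n}L_A^\dagger\otimes U^{\otimes n}L_B^\dagger\otimes L_R^\dagger\ket{\beta_n}|\ge e^{-n(\Delta+\eta)/2}
\]
for infinitely many $n$. Replace $\Xi_n$ by the vector $\tilde\Xi_n$ of Lemma~\ref{lem_dec} with $z=3\ell(\psi)\tau$. This changes the left side by at most $2e^{-\tau^2n/2}$, which is exponentially smaller than the right side. So for large $n$ some term $\zeta'$ has overlap at least $e^{-t^2n'}$, where $n'=\sum_jn_j=rn+o(n)$. Apply Lemma~\ref{lem_filter} to the $n'$ factors of $\beta_n$, with $\zeta=(L_A\otimes L_R)\zeta'$ and $V=U^{\otimes n}L_B^\dagger$:
\[
nJ(\phi)-6\ell(\psi)\tau n\le\sum_jn_j\Gamma(\psi_j)+52\,\ell'tn' .
\]
Taking limits and optimising $U$ as before, we find
\[
\Gamma(\psi)\le\Gamma(\beta)+[6\ell(\psi)+37\ell(\beta)]\sqrt\Delta .
\]
Together with (\ref{eq_f}) and $\Delta_B\ge0$, this proves (\ref{eq_harm}). \hfill$\blacksquare$

\textit{Lower bound in Theorem~\ref{thm_N}.} Let $\cS$ have at most $N$ members $\psi_j$. For each member with $H(B)>0$, put $s_j=I(A;B)_{\psi_j}/(2H(B)_{\psi_j})$. Since $N$ open intervals of length $1/N$ cannot cover $[0,1]$, some $s\in[0,1]$ has $|s-s_j|\ge1/(2N)$ for all $j$. Then every member satisfies
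\[
|u_j|\ge\frac{H(B)_{\psi_j}}N,\quad\text{where }u_j=I(A;B)_{\psi_j}-2sH(B)_{\psi_j}.
\]

Consider a conversion of $\varepsilon_s$ into $\beta=\sum_jr_j\langle\psi_j\rangle$. We may assume that its loss satisfies $\Delta\le1$. A helper who sends nothing or everything shows that $f_s(\psi_j)\le H(A)_{\psi_j}-u_j^+$. On the other hand, $f_s(\varepsilon_s)=H(A)_{\varepsilon_s}$ by (\ref{eq_erasure}). Inequality (\ref{eq_gain}) in its form for $f_s$, together with $\Delta_A\ge0$ and $\ell(\varepsilon_s)\le5\ln d$, gives
\[
\sum_jr_ju_j^+\le200\sqrt\Delta\,\ln d .
\]
The expression defining $u_j$ equals $H(A)+(1-2s)H(B)-H(R)$, and it vanishes on $\varepsilon_s$. Hence $|\sum_jr_ju_j|\le\Delta$. Using $|u|=2u^+-u$, we arrive at
\[
\frac{\ln d-\Delta}N\le\sum_jr_j|u_j|\le400\sqrt\Delta\,\ln d+\Delta .
\]
Since $2\Delta\le3\sqrt\Delta\,\ln d$, it follows that $\sqrt\Delta\ge1/(403N)$. \hfill$\blacksquare$

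\section{Discussion}

The square root has a simple origin. A weak measurement of strength $u$ destroys entanglement of order $u^2$, but it tells the helper, to first order in $u$, which copies deserve his limited rate. A comparable infinite slope is known for encoder cooperation over classical multiple access channels \cite{NEL}. Theorem~\ref{thm_main} shows that collective operations, interaction and the participation of the reference cannot improve on this order.

The two directions of Theorem~\ref{thm_main} are different in kind. For a fixed source, a vanishing loss cannot improve the helper, however large the blocks of the new source are. It can nevertheless damage him by a constant amount. In Theorem~\ref{thm_sharp}(ii), a single qubit per block hides which half of his system is useful, much as in the locking of entanglement measures \cite{HHHO}.

No estimate in the converse depends on $|C|$ or $|E|$. These dimensions only affect how large $n$ must be, and $n$ tends to infinity before the helper's channel is optimised. This is why the absence of a dimension bound is no obstacle.

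Finally, several questions remain. We have not optimised the constants, and we do not know whether $\ell(\psi)$ in (\ref{eq_gain}) can be replaced by a function of $|A|$ alone. Theorem~\ref{thm_N} concerns conversions out of a one-parameter family, whose smallest instance has dimensions $3\times2\times3$. It does not imply the three-qubit results of \cite{NoFinite,Currencies}. It also leaves open the optimal loss for preparing erasure sources from $N$ states, and for converting all sources of a given dimension.

\end{document}
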